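\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{azuma}{Azuma-Hoeffding inequality}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the PAC Bound for\\ Generalized Speedy Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the finite time bound of John,
Kamanchi and Bhatnagar for Generalized Speedy Q-learning (GSQL-$w$). The
bound of Azar, Munos, Ghavamzadeh and Kappen for Speedy Q-learning (SQL) is
the case $w=1$. The existing proofs propagate the error through all the
iterations and then control the noise at all times with a maximal
inequality. We work instead with the Bellman residual of the last iterate.
Two telescoping sums express this residual through a single martingale sum
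and two bounded end terms, so neither error propagation nor a maximal
inequality is needed. The proof covers every admissible relaxation parameter
$w$ and gives a smaller constant in the leading term.
\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, Stochastic optimal control, Finite time analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{einforcement} Learning (RL) seeks good policies for a
Markov Decision Process (MDP) whose transition probabilities can only be
sampled. Q-learning \cite{watkins} does so by estimating the fixed point of
the Bellman operator. Speedy Q-learning (SQL) \cite{azar} accelerates it by
evaluating each sample at the two most recent estimates.

John, Kamanchi and Bhatnagar \cite{john} combined SQL with successive
relaxation, which introduces a parameter $w$ into the Bellman operator. Their
main theorem is a PAC (``Probably Approximately Correct'') bound on the error
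of the resulting algorithm, GSQL-$w$, after $N$ iterations. It improves on
the bound for SQL when $w>1$. Our purpose is to prove this theorem more
simply.

The proof rests on one observation. Let $v_n$ be the increments of the
sequence $n\max_a Q_n(\cdot,a)$, where $Q_n$ is the $n$th iterate. Then $Q_N$
is the average of the \emph{sampled} one-step backups of
$v_0,\dots,v_{N-1}$, while the Bellman operator applied to $Q_N$ is the
average of the \emph{exact} backups of $v_1,\dots,v_N$. The $v_n$ are
bounded, so the two averages are close. Thus $Q_N$ is almost fixed by a
contraction, and it must lie near the fixed point.

\subsection{Related work}
The closest works are \cite{azar} and \cite{john}. The second adapts the
argument of the first, and this is the simplest earlier proof known to us. We
keep two of its ingredients, namely the averaged form of the update and the
induction that bounds the increments. Subsection \ref{sec:compare} describes
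what is removed. Weng et al.\ \cite{weng} use the martingale decomposition of
\cite{azar} for a momentum variant. Vieillard et al.\ \cite{vieillard} write
SQL in terms of $nQ_n$, as we do. One part of their bound for a different
algorithm, Momentum Value Iteration, also consists of a cumulative error and
two end terms, but the guarantee they state for SQL is of the error
propagation type. The relaxed operator is due to Reetz \cite{reetz} and, for
Q-functions, to Kamanchi et al.\ \cite{kamanchi}.

Bounding a residual through the differences of successive iterates is a
familiar idea for Halpern's anchored iteration \cite{halpern,sabach}, of
which noiseless SQL is an instance. Lee, Bravo and Cominetti \cite{lee}, and
later Zurek and Chen \cite{zurek}, use it for anchored value iteration with
recursive sampling. Their algorithms choose the number of samples in each
iteration adaptively, whereas GSQL-$w$ uses one sample per state-action pair.
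We are not aware of an earlier proof of the SQL or GSQL-$w$ bound by way of
the residual.

\subsection{Our Contributions}
\begin{itemize}
\item We give an exact formula for the Bellman residual of the last iterate
of GSQL-$w$.
\item We deduce the main theorem of \cite{john} from it, using the
Azuma-Hoeffding inequality at a single time.
\item The same proof bounds the residual itself, allows any initial estimate,
and reduces the leading term by a factor greater than $2$.
\end{itemize}

\section{Background}
Consider an MDP $(S,A,P,R,\gamma)$ with finite state and action sets $S$ and
$A$, transition probabilities $P(j|i,a)$, rewards $|R(i,a)|\le R_{\max}$ and
discount factor $\gamma\in(0,1)$. Put $\beta\coloneqq 1/(1-\gamma)$ and
$V_{\max}\coloneqq\beta R_{\max}$. All norms are max-norms.

For $Q\in\mathbb{R}^{S\times A}$, write
$(\M Q)(i)\coloneqq\max_{a}Q(i,a)$. Clearly $\M(cQ)=c\M Q$ for $c\ge0$.
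Maximizing over actions in $Q\le Q'+\|Q-Q'\|$, and then exchanging $Q$ and
$Q'$, gives
\begin{equation}\label{eq:max}
\|\M Q-\M Q'\|\le\|Q-Q'\|.
\end{equation}

Fix $0<w\le w^*\coloneqq\min_{i,a}\frac{1}{1-\gamma P(i|i,a)}$ and let
$\gamma_1\coloneqq1-w+\gamma w$, so that
\begin{equation}\label{eq:const}
1-\gamma_1=w/\beta,\qquad wR_{\max}=(1-\gamma_1)V_{\max}.
\end{equation}
The generalized Bellman operator is
\begin{multline*}
(H^wQ)(i,a)\coloneqq wR(i,a)+\gamma w\sum_{j\in S}P(j|i,a)(\M Q)(j)\\
+(1-w)(\M Q)(i).
\end{multline*}
Here the total coefficient of $(\M Q)(j)$ is
$\gamma wP(j|i,a)+(1-w)\mathbf{1}\{j=i\}$. These coefficients are nonnegative
because $w\le w^*$, and their sum over $j$ is $\gamma_1$. Hence
$\gamma_1\in[0,1)$, and the coefficients equal $\gamma_1\mu(j|i,a)$ for a
probability mass function $\mu(\cdot|i,a)$. This is the auxiliary transition
rule of \cite{john} (if $\gamma_1=0$, any $\mu$ will do). Writing
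$(\mu v)(i,a)\coloneqq\sum_j\mu(j|i,a)v(j)$ for $v\in\mathbb{R}^S$, we have
\begin{equation}\label{eq:H}
H^wQ=wR+\gamma_1\mu\M Q.
\end{equation}

By \eqref{eq:max} and \eqref{eq:H}, $H^w$ is a $\gamma_1$-contraction. Denote
its fixed point by $Q^*$. Every $Q$ satisfies
$\|Q-Q^*\|\le\|Q-H^wQ\|+\gamma_1\|Q-Q^*\|$, which rearranges to the classical
estimate
\begin{equation}\label{eq:res}
\|Q-Q^*\|\le\frac{\beta}{w}\,\|Q-H^wQ\|.
\end{equation}
We call $Q-H^wQ$ the Bellman residual of $Q$.

\section{Generalized Speedy Q-learning}
We now recall the algorithm of \cite{john} and state the bound to be proved.

\subsection{Algorithm}
The algorithm starts from a given $Q_0$ and sets $Q_{-1}=Q_0$. In iteration
$n\ge0$ it draws a state $j_n'(i,a)$ for every pair $(i,a)$. Conditionally on
the samples of all earlier iterations, $j_n'(i,a)$ has distribution
$\mu(\cdot|i,a)$. Nothing else about the sampler is used below. The sampled
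versions of $\mu$ and $H^w$ are
\begin{align*}
(\mu_nv)(i,a)&\coloneqq v\big(j_n'(i,a)\big),\\
H_n^wQ&\coloneqq wR+\gamma_1\mu_n\M Q.
\end{align*}
With step-size $\alpha_n=\frac1{n+1}$, the update is
\begin{multline}\label{eq:update}
Q_{n+1}=Q_n+\alpha_n\big(H_n^wQ_{n-1}-Q_n\big)\\
+(1-\alpha_n)\big(H_n^wQ_n-H_n^wQ_{n-1}\big).
\end{multline}
For $w=1$ we have $\gamma_1=\gamma$ and $\mu=P$, and \eqref{eq:update} is
SQL.

\subsection{Finite time PAC performance bound}
\begin{theorem}\label{thm}
Let $0<w\le w^*$, $N\ge1$ and $\delta\in(0,1)$. Put
$B\coloneqq\max\{V_{\max},\|Q_0\|\}$ and
$L\coloneqq\log\frac{2|S||A|}{\delta}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|Q_N-Q^*\|\le\frac{\gamma_1\beta B}{w}
\bigg(\frac2N+\sqrt{\frac{2L}{N}}\bigg).
\end{equation}
In particular, if $\|Q_0\|\le V_{\max}$, then with the same probability
\begin{multline}\label{eq:orig}
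\|Q_N-Q^*\|\le\frac{2(1-w+\gamma w)\beta^2R_{\max}}{wN}\\
+\frac{2\beta^2R_{\max}}{w}\sqrt{\frac{2\log\frac{2|S||A|}{\delta}}{N}}.
\end{multline}
\end{theorem}

\textit{Remark.} Inequality \eqref{eq:orig} is Theorem 1 of \cite{john}. In
that paper the hypothesis $\|Q_0\|\le V_{\max}$ is stated in Lemmas 3 and 4,
from which the theorem is derived. Some such hypothesis is necessary. If
$R\equiv0$ and $Q_0\equiv c$, then $Q^*\equiv0$ and $Q_1\equiv\gamma_1c$,
which violates \eqref{eq:orig} when $\gamma_1>0$ and $c$ is large.

\subsection{Comparison to the earlier proof}\label{sec:compare}
The proof in \cite{john}, like that in \cite{azar}, contains three
inductions. The first expresses $Q_n$ through $H^wQ_{n-1}$ and the
accumulated noise $M_{n-1}$. The second propagates the error from one
iteration to the next, and produces the term
\[
\frac1N\sum_{k=1}^N\gamma_1^{N-k}\|M_{k-1}\|.
\]
The third bounds the increments of the noise. Since the displayed term
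involves the whole path $M_0,\dots,M_{N-1}$, it is estimated by a geometric
series and a maximal inequality.

We compare $Q_N$ with $H^wQ_N$ instead of $H^wQ_{N-1}$. This costs one extra
increment, which the third induction bounds already. In return, the errors of
the earlier iterates never appear. The first induction is replaced by a
direct summation, and the second induction, the geometric series and the
maximal inequality all drop out.

When $\|Q_0\|\le V_{\max}$, the square root term in \eqref{eq:main} is
$\gamma_1/2$ times the one in \eqref{eq:orig}. This gain is separate from the
simplification. It comes from keeping the factor $\gamma_1$ in front of the
noise, and from using the range of each sample rather than a bound on its
centered value.

\section{Theoretical analysis}
For $n\ge0$, define $v_n\in\mathbb{R}^S$ by
\begin{equation}\label{eq:v}
v_n\coloneqq n\M Q_n-(n-1)\M Q_{n-1}.
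\end{equation}
Note that $v_0=\M Q_0$, since $Q_{-1}=Q_0$. Multiplying \eqref{eq:update} by
$n+1$ and using the linearity of $\mu_n$, we get
\begin{align}
(n+1)Q_{n+1}-nQ_n&=nH_n^wQ_n-(n-1)H_n^wQ_{n-1}\nonumber\\
&=wR+\gamma_1\mu_nv_n.\label{eq:inc}
\end{align}
The proof has three steps.
\begin{enumerate}
\item \textbf{Lemma \ref{lem:bound}} bounds $v_n$. This is the stability
argument of \cite{azar,john}.
\item \textbf{Lemma \ref{lem:id}} computes the Bellman residual of $Q_N$.
\item The Azuma-Hoeffding inequality shows that the residual is small, and
\eqref{eq:res} then gives the theorem.
\end{enumerate}

\begin{lemma}\label{lem:bound}
$\|v_n\|\le B$ for all $n\ge0$.
\end{lemma}
\begin{proof}
We have $\|v_0\|\le\|Q_0\|\le B$. Suppose that $\|v_n\|\le B$. Since
$v_{n+1}=\M\big((n+1)Q_{n+1}\big)-\M(nQ_n)$, it follows from \eqref{eq:max},
\eqref{eq:inc} and \eqref{eq:const} that
\begin{align*}
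\|v_{n+1}\|&\le\|wR+\gamma_1\mu_nv_n\|\\
&\le(1-\gamma_1)V_{\max}+\gamma_1B\le B.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:id}
For all $N\ge1$,
\[
Q_N-H^wQ_N=\frac{\gamma_1}{N}
\bigg(\mu v_0-\mu v_N+\sum_{n=0}^{N-1}(\mu_n-\mu)v_n\bigg).
\]
\end{lemma}
\begin{proof}
Summing \eqref{eq:inc} over $n=0,\dots,N-1$ gives
\[
Q_N=wR+\frac{\gamma_1}{N}\sum_{n=0}^{N-1}\mu_nv_n.
\]
Summing \eqref{eq:v} over $n=1,\dots,N$ gives $\sum_{n=1}^Nv_n=N\M Q_N$, so by
\eqref{eq:H},
\[
H^wQ_N=wR+\frac{\gamma_1}{N}\sum_{n=1}^{N}\mu v_n.
\]
Subtract the second display from the first.
\end{proof}

We need the following standard inequality \cite{hoeffding,azuma}. It is the
two-sided form of \cite[Lemma A.7]{cesa}, for martingale differences that lie
in predictable intervals of length $2B$.

\begin{azuma}
Let $(\mathcal F_n)_{n\ge-1}$ be a filtration, and let $Y_n$ be
$\mathcal F_n$-measurable with $|Y_n|\le B$ for each $n\ge0$. Then for every
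$x>0$, with probability at least $1-2e^{-x}$,
\[
\bigg|\sum_{n=0}^{N-1}\big(Y_n-\mathbb E[Y_n\mid\mathcal F_{n-1}]\big)\bigg|
\le B\sqrt{2Nx}.
\]
\end{azuma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Let $\mathcal F_n$ be generated by the samples of iterations $0,\dots,n$,
with $\mathcal F_{-1}$ trivial. Fix $(i,a)$ and put
$Y_n\coloneqq(\mu_nv_n)(i,a)=v_n(j_n'(i,a))$. By Lemma \ref{lem:bound},
$|Y_n|\le B$. The vector $v_n$ is a function of $Q_n$ and $Q_{n-1}$, so it is
$\mathcal F_{n-1}$-measurable. Hence $Y_n$ is $\mathcal F_n$-measurable and
$\mathbb E[Y_n\mid\mathcal F_{n-1}]=(\mu v_n)(i,a)$.

Apply the Azuma-Hoeffding inequality with $x=L$, and take a union bound over
the pairs $(i,a)$. Since $2|S||A|e^{-L}=\delta$, with probability at least
$1-\delta$,
\[
\bigg\|\sum_{n=0}^{N-1}(\mu_n-\mu)v_n\bigg\|\le B\sqrt{2NL}.
\]
Lemma \ref{lem:bound} also gives $\|\mu v_0-\mu v_N\|\le2B$. On the event
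above, Lemma \ref{lem:id} therefore yields
\begin{equation}\label{eq:resbound}
\|Q_N-H^wQ_N\|\le\gamma_1B\bigg(\frac2N+\sqrt{\frac{2L}{N}}\bigg),
\end{equation}
and \eqref{eq:main} follows from \eqref{eq:res}. If $\|Q_0\|\le V_{\max}$,
then $B=\beta R_{\max}$, and \eqref{eq:main} implies \eqref{eq:orig} because
$\gamma_1<1$.
\end{proof}

\section{Conclusion and Future Work}
The PAC bound for GSQL-$w$, and with it the bound for SQL, follows from a
bound on the increments $v_n$ and a telescoping formula for the Bellman
residual of the last iterate. The residual bound \eqref{eq:resbound} is
obtained along the way.

The authors of \cite{john} also test a variant, GSQL2, that samples from $P$
instead of $\mu$, and they leave its finite time analysis open. The
summations in Lemma \ref{lem:id} use only the linearity of $\mu_n$, so they
apply to this variant as well. For $w>1$, however, its sampled operator
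contains the negative weight $1-w$, and the proof of Lemma \ref{lem:bound}
does not carry over as it stands. It would be useful to know for which $w$
the increments of GSQL2 can be controlled.

\end{document}
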